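# Minimax Learning of an Isometric Embedding in Twice the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning, from $n$ points sampled on an unknown closed $k$-dimensional $C^\beta$ submanifold of $\mathbb R^d$, a map into $\mathbb R^m$ that preserves the lengths of curves on the submanifold. We show that the minimax distortion is of exact order $(\log n/n)^{2(\beta-1)/k}$ whenever $\beta\ge2$ and $\max\{2k,3\}\le m<d$. It is attained in polynomial time by a bi-Lipschitz embedding, with constants that do not depend on $d$. For $\beta>2$ this is faster than the submanifold itself can be estimated, and we show that embedding a reconstructed surface is then suboptimal.

## 1 Introduction

A basic goal of nonlinear dimensionality reduction is to represent a surface in few coordinates without altering its intrinsic geometry. Isomap [16] and Hessian Eigenmaps [8] do this when the surface is isometric to a Euclidean domain. In principle flatness is not needed: by the theorems of Whitney [19], Nash [14] and Kuiper [11], every closed Riemannian $k$-manifold has a $C^1$ isometric embedding in $\mathbb R^{2k}$. Much less is known about learning such an embedding from a sample. In their survey, Meilă and Zhang [12, Sec 5.5] single out the method of Verma as the only attempt that guarantees near-isometry beyond special cases. We determine the best possible accuracy in this problem.

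### 1.1 Existing distortion bounds

Let $\mathcal M\subset\mathbb R^d$ be an unknown closed $k$-dimensional submanifold of smoothness $\beta\ge 2$ (Assumption 2.1). An *encoder* is a locally Lipschitz map $\Phi$ from an open subset of $\mathbb R^d$ to $\mathbb R^m$. A *method* is a measurable, possibly randomized, rule that turns a sample into an encoder. The distortion of $\Phi$ is
$$
\operatorname{dis}(\Phi,\mathcal M):=\sup_\gamma\left|\frac{\operatorname{len}(\Phi\circ\gamma)}{\operatorname{len}(\gamma)}-1\right|,
$$
where $\gamma$ ranges over the curves on $\mathcal M$ of finite positive length. It is set to infinity if the domain of $\Phi$ does not contain $\mathcal M$. If $\Phi$ is injective on $\mathcal M$ and has distortion $\delta$, then the intrinsic distances on $\Phi(\mathcal M)$ match those on $\mathcal M$ within a factor $1\pm\delta$, for all pairs of points, sampled or not. We take $m<d$ to rule out the identity.

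Random projections [4, 6] and spectral embeddings [15] achieve distortion $\delta$ in a dimension that grows without bound as $\delta\to0$. Verma [17] removed this dependence by following a random projection with spirals in the manner of Nash. His target dimension is of order $k+\log(V/\rho^k)$, where $V$ is the volume and $\rho$ the reach. If the sample is an $\varepsilon$-covering of $\mathcal M$, his guarantee amounts to a distortion of order $\varepsilon^{1/2}$, with a constant that grows with $d$.

Sharper bounds are known for estimating distances without embedding. Arias-Castro and Chau [3] show that measuring distances on a reconstructed surface gives relative error $O(\varepsilon^2)$ when $\beta=2$. Aamari, Berenfeld and Levrard [1] obtain $(\log n/n)^{\beta/k}$ for a random sample, which is also the rate for estimating $\mathcal M$ in Hausdorff distance [2]. This suggests projecting onto a reconstructed surface and then embedding that surface isometrically. We are not aware of any lower bound on the distortion of a learned encoder.

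### 1.2 A new distortion bound

Let $Y_1,\dots,Y_n$ be iid on $\mathcal M$ with density at least $1/V$ with respect to the volume measure. We observe points $x_i$ with $\|x_i-Y_i\|\le\sigma$, the displacements being otherwise arbitrary. The parameters $(k,\beta,\rho,L,V)$ of Assumption 2.1 and the noise level $\sigma\ge0$ are known. Define
$$
\delta_n:=\Big(\frac{\log n}{n}\Big)^{2(\beta-1)/k}+\sigma^{2(\beta-1)/\beta}.
$$

**Theorem 1.1.** *Let $m\ge\max\{2k,3\}$. There are a deterministic method and a constant $C$, depending only on $(k,\beta,\rho,L,V)$, with the following property. If $n\ge C$ and $\sigma\le1/C$, then with probability at least $1-1/n$ the encoder $\Phi$ is smooth near $\mathcal M$ and satisfies*
$$
\operatorname{dis}(\Phi,\mathcal M)\le C\delta_n,\qquad \|\Phi(x)-\Phi(y)\|\ge\|x-y\|/C\quad\forall x,y\in\mathcal M .
$$
*It is built in $O(n^2d)$ operations and evaluated at a new point in $O(nd)$ operations.*

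Operations are arithmetic operations, comparisons and evaluations of elementary functions on real numbers.

**Theorem 1.2.** *There are positive constants $c,\rho_0,L_0,V_0$, depending only on $(k,\beta)$, such that the following holds when $\rho\le\rho_0$, $L\ge L_0$ and $V\ge V_0$. Let $k\le m<d$, and let $n$ be large enough and $\sigma$ small enough in terms of $(k,\beta,m)$. For any method, there is an instance of the model on which $\operatorname{dis}(\Phi,\mathcal M)\ge c\,\delta_n$ with probability at least $0.99$.*

Thus $\delta_n$ is the minimax rate, logarithm included, and it is the same for all target dimensions from $\max\{2k,3\}$ to $d-1$. The dimension $2k$ cannot be lowered in general, since real projective $k$-space does not embed in $\mathbb R^{2k-1}$ when $k$ is a power of two [13, §11]. Without noise, distortion $\delta$ requires on the order of $\delta^{-k/(2\beta-2)}\log(1/\delta)$ points. The exponent is $k/2$ for $\beta=2$, against $2k$ in [17].

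For $\beta>2$ we have $2(\beta-1)>\beta$, and we show in Proposition 4.1 that embedding a reconstructed surface cannot beat $(\log n/n)^{\beta/k}$. The gain is possible because an encoder sees the point that it encodes. It can therefore compensate for the offset between that point and the reconstruction, and what remains is the square of the error on the tangent space.

*Remark 1.3.* As an example, take polar coordinates $(r,\phi)$ near an arc of the unit circle, and suppose the true curve has $|r-1|\le h^\beta$ and $|dr/d\phi|\le h^{\beta-1}$. Projection onto the circle can distort lengths by $h^\beta$. By contrast, the map
$$
(r,\phi)\mapsto\Big(\tfrac12\phi,\ \lambda^{-1}\sqrt{r^2-\tfrac14}\,\cos\lambda\phi,\ \lambda^{-1}\sqrt{r^2-\tfrac14}\,\sin\lambda\phi\Big)
$$
induces the metric $r^2d\phi^2+O(\lambda^{-2})\,dr^2$. For $\lambda\ge1$, its distortion is $O(h^{2\beta-2})$ on all such curves at once.

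### 1.3 Content

Section 2 collects the definitions and some elementary lemmas. In Section 3 we construct the encoder and prove Theorem 1.1. Section 4 contains the two information bounds, and Section 5 discusses limitations.

## 2 Preliminaries

Norms are Euclidean norms or the associated operator norms, $D$ denotes the differential, and $B(x,r)$ is a closed ball. The letters $C,c$ denote positive constants that depend only on $(k,\beta,\rho,L,V)$ and may change from line to line. We write $O(a)$ for a quantity of norm at most $Ca$. No constant depends on $d$.

### 2.1 Surfaces and charts

Let $T_x$ be the linear tangent space of $\mathcal M$ at $x$, and $P_x$ the orthogonal projection onto it. Set $\ell:=\lceil\beta\rceil-1$.

**Assumption 2.1.** $\mathcal M$ is a compact connected $k$-dimensional submanifold without boundary, of volume at most $V$. For each $x\in\mathcal M$ there is $f_x:T_x\cap B(0,\rho)\to T_x^\perp$, with $f_x(0)=0$ and $Df_x(0)=0$, such that
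$$
\mathcal M\cap B(x,\rho)\subset\{x+u+f_x(u):u\in T_x,\ \|u\|\le\rho\}\subset\mathcal M .
$$
The derivatives of $f_x$ of orders $2,\dots,\ell$ are bounded by $L$, and $D^\ell f_x$ is $(\beta-\ell)$-Hölder with constant $L$.

Since $\beta\ge2$, $Df_x$ is $L$-Lipschitz. Decreasing $\rho$ enlarges the class, so for the upper bound we assume $\rho\le1$ and $L\rho\le1/4$. The charts give $\|P_x-P_y\|\le C\|x-y\|$, and $\operatorname{vol}(\mathcal M\cap B(x,r))\ge cr^k$ for $r\le\rho$. Hence an $r$-separated subset of $\mathcal M$ has at most $Cr^{-k}$ points. By connectedness, the diameter of $\mathcal M$ is at most a constant $\Delta$.

**Lemma 2.2.** *Let $y\in\mathcal M$ and $\|z-y\|\le\rho/4$. Let $E$ be a $d\times k$ matrix with orthonormal columns and $\|(I-P_y)E\|\le1/10$. There is a map $\psi:\mathbb R^k\cap B(0,\rho/4)\to\mathcal M$, with $E^\top(\psi(u)-z)=u$, whose range contains $\mathcal M\cap B(z,\rho/4)$. Its derivatives of orders $1,\dots,\ell$, and the $(\beta-\ell)$-Hölder constant of $D^\ell\psi$, are at most $C$.*

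*Proof.* Let $g(v):=E^\top(y-z+v+f_y(v))$ on $T_y\cap B(0,\rho)$. The restriction of $E^\top$ to $T_y$ has singular values at least $0.99$, and $f_y$ is $1/4$-Lipschitz. So $g$ is injective, $Dg$ has singular values at least $0.7$, and the range of $g$ contains $B(g(0),0.7\rho)\supset B(0,\rho/4)$. Set $\psi(u):=y+v+f_y(v)$ with $v=g^{-1}(u)$. A point of $\mathcal M\cap B(z,\rho/4)$ has the form $y+v+f_y(v)$ with $\|g(v)\|\le\rho/4$, so it is in the range of $\psi$. The derivative bounds follow from the inverse function theorem in dimension $k$ and the chain rule. ∎

### 2.2 Projections

The first part of the next lemma is what turns a first-order error on tangent spaces into a second-order error on lengths.

**Lemma 2.3.** *Let $P,Q$ be orthogonal projections.*

*(a) Suppose $\|P-Q\|\le\theta$ and let $v$ be a unit vector in the range of $P$. Then $1-\theta^2\le\|Qv\|^2\le1$, and for any matrix $A$,*
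$$\|A(v-Qv)\|\le\|A\|\,\theta^2+\|A(I-P)\|\,\theta .$$

*(b) If $\|Py\|\ge a\|y\|$ on the range of $Q$, for some $a\in(0,1]$, then $\|(I-Q)y\|\ge a\|y\|$ on the kernel of $P$.*

*Proof.* (a) The vector $w:=v-Qv=(P-Q)v$ has norm at most $\theta$, and $\|Qv\|^2=1-\|w\|^2$. As $Qw=0$, we have $\|Pw\|=\|(P-Q)w\|\le\theta^2$. Now write $Aw=APw+A(I-P)w$.

(b) The hypothesis says that $\|(I-P)Q\|^2\le1-a^2$. The transpose $Q(I-P)$ has the same norm, and this is the conclusion. ∎

We also use the following fact. Consider matrices with a bounded number of columns and singular values in $[c,C]$. The projection onto the range and the Gram–Schmidt orthonormalization are smooth functions of such a matrix, and their first two derivatives are bounded independently of the number of rows.

### 2.3 Quadratic forms

Let $\Xi\subset\mathbb R^k$ consist of the $k^2$ vectors $e_p$ and $e_p\pm e_q$, $p<q$. For a symmetric $k\times k$ matrix $G$, set
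$$
\mu_{e_p}(G):=G_{pp}-\frac{k-1}{2k},\qquad \mu_{e_p\pm e_q}(G):=\frac1{4k}\pm\frac{G_{pq}}2 .
$$
The following is checked entry by entry.

**Lemma 2.4.** *We have $G=\sum_{\xi\in\Xi}\mu_\xi(G)\,\xi\xi^\top$. If $\|G-I\|\le1/(4k)$, then $\mu_\xi(G)\ge1/(8k)$ for all $\xi$.*

## 3 Minimax isometric embedding

Fix nodes $w_a$ in the unit ball of $\mathbb R^k$ on which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. Fix $\eta\in(0,1/10]$ so small that this remains true, with uniformly bounded Lagrange polynomials, when each node moves by at most $2\eta$.

We work with a deterministic sample $\mathbf X=\{x_1,\dots,x_n\}$ and a bandwidth $h$ such that
$$
\max_i\operatorname{dist}(x_i,\mathcal M)\le h^\beta,\qquad \max_{y\in\mathcal M}\operatorname{dist}(y,\mathbf X)\le\eta h. \tag{3.1}
$$
Throughout, $h$ is below a small enough constant, and
$$\theta:=h^{\beta-1}\le h.$$

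**Theorem 3.1.** *Let $m\ge\max\{2k,3\}$. If (3.1) holds and $h\le1/C$, the encoder constructed below is smooth near $\mathcal M$, has distortion at most $C\theta^2$, and satisfies $\|\Phi(x)-\Phi(y)\|\ge c\|x-y\|$ on $\mathcal M$.*

We may assume $m\le2k+1$, as further coordinates can be set to zero. The construction has three parts: an approximate projection onto $\mathcal M$, a crude embedding that we call the seed, and a bounded number of spirals that restore lengths.

### 3.1 Surface reconstruction

We use local polynomials, as in [2], and glue local projections by a partition of unity, as in [9]. The initial tangent estimate comes from a thick simplex of sample points, as in [3].

Let $\{z_j\}$ be a maximal $h$-separated subset of $\mathbf X$, and let $\mathcal U_j:=B(z_j,3h)$. For each $j$, do the following.

1. Among the vectors $x_i-z_j$ of norm at most $h$, select $k$ in turn, each as far as possible from the span of the previous ones. Orthonormalize them to get a $d\times k$ matrix $E_j$, and put $u_j(x):=E_j^\top(x-z_j)$.
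2. For each node $w_a$, take the sample point $x_{j,a}$ nearest to $z_j+hE_jw_a$. Let $p_j:\mathbb R^k\to\mathbb R^d$ be the polynomial of degree at most $\ell$ with $p_j(u_j(x_{j,a}))=x_{j,a}$ for all $a$.
3. Let $H_j(x):=Dp_j(u_j(x))$, let $Q_j(x)$ be the projection onto its range, and set
$$\pi_j(x):=p_j(u_j(x))+Q_j(x)\big(x-p_j(u_j(x))\big).$$

Fix a smooth, piecewise elementary $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Define
$$
\omega_j(x):=\omega\Big(\frac{\|x-z_j\|^2}{h^2}\Big),\qquad \chi_j:=\frac{\omega_j}{(\sum_i\omega_i^2)^{1/2}},\qquad \pi:=\sum_j\chi_j^2\,\pi_j .
$$
Any term with a factor $\chi_j$ is taken to be zero outside $\mathcal U_j$.

Each point of $\mathcal M$ is within $2h$ of a center, so $\sum_i\omega_i^2\ge1$ on $\mathcal M$. The centers within $7h$ of a given center are $h$-separated and lie within $Ch^2$ of an affine $k$-plane, so their number is bounded in terms of $k$. It follows that $\|D^r\chi_j\|\le Ch^{-r}$ on $\mathcal M$ for $r=1,2$. It also follows that a greedy coloring, with a number of colors bounded in terms of $k$, makes the balls $\mathcal U_j$ of each color disjoint.

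**Proposition 3.2.** *At every $x\in\mathcal M\cap\mathcal U_j$,*
$$
E_jE_j^\top=P_x+O(h),\quad H_j=E_j+O(h),\quad DH_j=O(1),\quad Q_j=P_x+O(\theta). \tag{3.2}
$$
*At every $x\in\mathcal M$,*
$$
\pi(x)=x+O(\theta h),\qquad D\pi=P_x+O(\theta),\qquad D^2\pi=O(1/h). \tag{3.3}
$$

The derivatives are taken in all directions of $\mathbb R^d$, including those normal to $\mathcal M$.

*Proof.* Drop the index $j$, and let $y\in\mathcal M$ be nearest to $z$. The chart at $y$ and (3.1) give two facts. First, each vector $x_i-z$ of norm at most $h$ is within $Ch^2$ of $T_y$. Second, for each $v\in T_y$ with $\|v\|\le h$, some sample point is within $\eta h+Ch^2$ of $z+v$.

At each stage of Step 1 there is $v\in T_y$ of norm $h/2$ orthogonal to the current span. By the second fact, the selected vector is at distance at least $h/4$ from that span. The selected vectors, divided by $h$, thus form a matrix whose singular values are at most $\sqrt k$ and have product at least $4^{-k}$. Its smallest singular value is therefore at least $c$, and the first fact gives $\|EE^\top-P_y\|=\|(I-P_y)E\|\le Ch$. This yields the first claim of (3.2).

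Let $\psi$ be given by Lemma 2.2. Then $x=\psi(u(x))$ for $x\in\mathcal M\cap\mathcal U$. The matrix $D\psi(u(x))$ has range $T_x$ and satisfies $E^\top D\psi=I$, so it equals $E+O(h)$.

The point $x_a$ of Step 2 is within $2\eta h$ of $z+hEw_a$. Hence $u(x_a)/h$ is within $2\eta$ of $w_a$, and $p$ is well defined. By (3.1), $x_a=\psi(u(x_a))+O(h^\beta)$. Let $q$ be the Taylor polynomial of $\psi$ of degree $\ell$ at $0$. On $B(0,3h)$ we have $D^r(\psi-q)=O(h^{\beta-r})$ for $r=0,1$. The polynomial $p-q$ is $O(h^\beta)$ at the interpolation nodes, so Lagrange's formula gives $D^r(p-q)=O(h^{\beta-r})$ on that ball for $0\le r\le3$. Consequently, on $B(0,3h)$,
$$
p=\psi+O(\theta h),\quad Dp=D\psi+O(\theta),\quad D^2p=O(1),\quad D^3p=O(1/h).
$$
This proves (3.2), and also gives $DQ=O(1)$ and $D^2Q=O(1/h)$.

Since $QH=H$, differentiating $\pi_j$ in a direction $v\in\mathbb R^d$ gives
$$
D\pi_j\,v=Qv+(DQ\,v)\big(x-p(u(x))\big).
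$$
So on $\mathcal M\cap\mathcal U_j$ we have $\pi_j(x)=x+O(\theta h)$, $D\pi_j=P_x+O(\theta)$ and $D^2\pi_j=O(1)$. We obtain (3.3) by differentiating the identity $\pi(x)-x=\sum_j\chi_j^2(x)(\pi_j(x)-x)$, in which a bounded number of terms are nonzero. ∎

Define the $d\times k$ matrix
$$
B_j:=H_j\,(E_j^\top D\pi\,H_j)^{-1}.
$$
It is computed from the data, and the next lemma shows that it can stand in for the unknown tangent space up to a second-order error.

**Lemma 3.3.** *At $x\in\mathcal M\cap\mathcal U_j$ we have $B_j=E_j+O(h)$ and $DB_j=O(1/h)$. For a unit vector $v\in T_x$, the vector $v_j:=E_j^\top D\pi\,v\in\mathbb R^k$ satisfies*
$$
\|B_jv_j\|^2=1+O(\theta^2),\qquad D\pi\,B_jv_j=D\pi\,v+O(\theta^2).
$$

*Proof.* By Proposition 3.2, $E_j^\top D\pi H_j=I+O(h)$, and the first two claims follow. By (3.3), $D\pi(I-P_x)=O(\theta)$. Lemma 2.3(a) then gives
$$D\pi(v-Q_jv)=O(\theta^2),\qquad \|Q_jv\|^2=1+O(\theta^2).$$
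The matrix $B_jE_j^\top D\pi$ is the identity on the range of $H_j$, which contains $Q_jv$. Hence $B_jv_j=Q_jv+O(\theta^2)$, and both remaining claims follow. ∎

### 3.2 A seed embedding

Call a smooth map $F$ *admissible* if $\|DF\|\le1$ and $\|D^2F\|\le1$ on a convex set that contains all points within distance $1$ of $\mathcal M$. Put
$$
R_F(x,y):=\frac{\|F(x)-F(y)\|}{\|x-y\|},\qquad \kappa(F):=\inf_{x\ne y\in\mathcal M}R_F(x,y).
$$

**Proposition 3.4.** *From the sample one can compute, in $O(nd)$ operations, an admissible $F:\mathbb R^d\to\mathbb R^m$ with $\kappa(F)\ge c$. It is affine if $m=2k+1$ and polynomial if $m=2k$.*

The proof uses two lemmas. The first shows that $\kappa(F)$ can be estimated from a coarse net.

**Lemma 3.5.** *Let $F$ be admissible, let $r\le1/C$, and let $Z$ be a finite set within Hausdorff distance $r^2$ of $\mathcal M$. The minimum of $R_F$ over the pairs in $Z$ at distance at least $r/2$ equals $\kappa(F)+O(r)$.*

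*Proof.* If two points are at least $r/2$ apart, moving each by at most $r^2$ changes $R_F$ by $O(r)$. It thus suffices to show that pairs in $\mathcal M$ at distance less than $r$ can be ignored, up to $O(r)$. For such a pair write $y=x+u+f_x(u)$, and let $y':=x+u'+f_x(u')$ with $u':=ru/\|u\|$. Then $\|x-y'\|\ge r$, and both $R_F(x,y)$ and $R_F(x,y')$ equal $\|DF(x)u\|/\|u\|+O(r)$. ∎

The second is a uniform version of Whitney's embedding theorems [18, 19]. The use of secants to select a projection from data goes back to [5].

**Lemma 3.6.** *Fix $N$. There are $\kappa_0>0$ and a finite set $\mathcal F$ of polynomial maps $\mathbb R^N\to\mathbb R^m$, depending only on $N$, $m$ and the model parameters, with the following properties. The first two derivatives of these maps are bounded by $1$ on $B(0,\Delta+2)$, and the maps are linear if $m=2k+1$. For any $\mathcal M$ in the model and any $1$-Lipschitz affine $K:\mathbb R^d\to\mathbb R^N$ with $\kappa(K)\ge1/2$ and $K(\mathcal M)\subset B(0,\Delta+1)$, some $F\in\mathcal F$ has $\kappa(F\circ K)\ge\kappa_0$.*

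*Proof.* Constants may depend on $N$ in this proof.

*Case $m=2k+1$.* The unit secants $(x-y)/\|x-y\|$ of $\mathcal M$ have an $a$-net of size $Ca^{-2k}$ for every $a\le1$. Indeed, when $\|x-y\|\ge\rho/2$, the secant is a Lipschitz function of $(x,y)$. Any other pair lies in one of a bounded number of charts $\psi$ from Assumption 2.1. There, the vector
$$\frac{\psi(u+rw)-\psi(u)}r=\int_0^1D\psi(u+srw)\,w\,ds$$
has norm at least $1$ and is Lipschitz in $(u,r,w)$, which ranges over a bounded subset of $\mathbb R^k\times\mathbb R\times\mathbb S^{k-1}$.

Let $A$ be an $m\times N$ matrix with iid entries uniform on $[-(mN)^{-1/2},(mN)^{-1/2}]$, so that $\|A\|\le1$. For each secant $v$ we have $\|DK\,v\|\ge1/2$, so $\mathbb P(\|A\,DK\,v\|\le3a)\le Ca^{2k+1}$. For a small enough constant $a$, a union bound over the net yields an $A$ with $\kappa(A\circ K)\ge2a$. Take for $\mathcal F$ an $a$-net of the matrices of norm at most $1$.

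*Case $m=2k$.* Enumerate the polynomial maps with rational coefficients as $F_1,F_2,\dots$, each multiplied by a positive number so that the derivative bounds hold. If the lemma fails, then for each $p$ there is a pair $(\mathcal M_p,K_p)$ with $\kappa(F_i\circ K_p)<1/p$ for all $i\le p$. Let $\mathcal S_p:=K_p(\mathcal M_p)$.

Take a $(\rho/16)$-covering of $\mathcal M_p$ whose size does not depend on $p$, and compose the charts at its points with $K_p$. This gives maps $\psi_{p,a}:\mathbb R^k\cap B(0,\rho)\to\mathcal S_p$ that are bounded in $C^{1,1}$ and satisfy $\|\psi_{p,a}(u)-\psi_{p,a}(u')\|\ge\|u-u'\|/2$. The points $\psi_{p,a}(0)$ form a $(\rho/16)$-covering of $\mathcal S_p$, and
$$\mathcal S_p\cap B(\psi_{p,a}(0),\rho/4)\subset\psi_{p,a}(B(0,\rho/2)).$$
By the Arzelà–Ascoli theorem, $\psi_{p,a}\to\psi_a$ in $C^1$ along a subsequence. Let $\mathcal S$ be the union of the ranges of the $\psi_a$. The properties just listed pass to the limit, with the ball of radius $\rho/4$ taken open. So $\mathcal S$ is a compact $C^1$ submanifold of dimension $k$ without boundary.

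By Whitney's theorems, every such manifold has a $C^1$ embedding in $\mathbb R^{2k}$. Extend it to a $C^1$ map on $\mathbb R^N$. Embeddings of a compact manifold are open in the $C^1$ topology, so polynomial approximation shows that some $F_i$ embeds $\mathcal S$.

For $p\ge i$ there are $x_p\ne y_p$ in $\mathcal S_p$ with $R_{F_i}(x_p,y_p)\le2/p$. Along a subsequence they converge to points $x,y\in\mathcal S$, and $x=y$ since $F_i$ is injective on $\mathcal S$. So eventually $x_p=\psi_{p,a}(u_p)$ and $y_p=\psi_{p,a}(u'_p)$ for a fixed $a$. We may assume that $u_p,u'_p\to u$ and $(u_p-u'_p)/\|u_p-u'_p\|\to w$. Then $DF_i(x)D\psi_a(u)w=0$, which is impossible as $F_i$ is an immersion of $\mathcal S$. ∎

*Proof of Proposition 3.4.* For a constant $r$, let $Z_r$ be a maximal $(r^2/2)$-separated subset of $\mathbf X$. For small $h$ it has bounded size and is within Hausdorff distance $r^2$ of $\mathcal M$. Let $K$ be the projection onto its affine span, written in orthonormal coordinates centered at one of its points and padded with zeros to a fixed dimension $N$. As $K$ is isometric on $Z_r$, Lemma 3.5 gives $\kappa(K)\ge1/2$ if $r$ is small enough.

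Now use Lemma 3.5 with a smaller constant $r$ to estimate $\kappa(F\circ K)$ within $\kappa_0/4$ for each $F\in\mathcal F$. The map with the largest estimate has $\kappa(F\circ K)\ge\kappa_0/2$. ∎

### 3.3 Embedding by spiraling

The spirals below are those of Nash [14], which Verma [17] first used in learning. Tracking a formal differential alongside the map is standard in convex integration [10], and isometry along a known field of planes is treated in [7]. Here the planes are unknown. We make the seed and all the phases factor through $\pi$, so that Lemma 3.3 applies, while the amplitudes depend on the point $x$ itself.

Let $F$ be the seed of Proposition 3.4, and put $\kappa:=\kappa(F)$ and $t:=1/(4\sqrt k)$. Define
$$
\Phi_0:=t\,F\circ\pi,\qquad A_0:=D\Phi_0,\qquad G_j:=B_j^\top B_j-(A_0B_j)^\top(A_0B_j).
$$
On $\mathcal M\cap\mathcal U_j$, Proposition 3.2 and Lemma 3.3 give
$$
A_0B_j=t\,DF(z_j)E_j+O(h). \tag{3.4}
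$$
Hence $\|G_j-I\|\le t^2+Ch\le1/(4k)$. For $\xi\in\Xi$, define the amplitude and the phase
$$
a_{j,\xi}:=\chi_j\sqrt{\mu_\xi(G_j)},\qquad \phi_{j,\xi}:=\xi^\top E_j^\top\pi .
$$
By Lemma 2.4, $a_{j,\xi}$ is smooth near $\mathcal M$, and on $\mathcal M$ we have $a_{j,\xi}=O(1)$ and $Da_{j,\xi}=O(1/h)$. For a unit vector $v\in T_x$, Lemmas 2.4 and 3.3 give
$$
\sum_{j,\xi}a_{j,\xi}^2\,(D\phi_{j,\xi}\,v)^2=\sum_j\chi_j^2\,v_j^\top G_jv_j=1-\|A_0v\|^2+O(\theta^2). \tag{3.5}
$$

Since $m\ge k+2$, we can choose an $m\times2$ matrix $b_j$ whose columns are orthonormal and orthogonal to the range of $DF(z_j)E_j$. Number the pairs (color, $\xi$) as $s=1,\dots,S$, where $S$ is bounded in terms of $k$. Set
$$\lambda_s:=h^{-1}\theta^{-2s},\qquad s=0,\dots,S.$$

Step $s$ is as follows. For $r<s$, let $\Pi_{r,j}(x)$ be the projection onto the range of $A_r(x)B_j(x)$. Let $N_{s,j}(x)$ be the Gram–Schmidt orthonormalization of
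$$
(I-\Pi_{s-1,j})\cdots(I-\Pi_{0,j})\,b_j . \tag{3.6}
$$
With $\xi$ the direction of step $s$, and $j$ ranging over the centers of its color, define
$$
\Phi_s:=\Phi_{s-1}+\sum_j\frac{a_{j,\xi}}{\lambda_s}\,N_{s,j}\begin{pmatrix}\sin\lambda_s\phi_{j,\xi}\\-\cos\lambda_s\phi_{j,\xi}\end{pmatrix},
$$
$$
A_s:=A_{s-1}+\sum_j a_{j,\xi}\,N_{s,j}\begin{pmatrix}\cos\lambda_s\phi_{j,\xi}\\ \sin\lambda_s\phi_{j,\xi}\end{pmatrix}D\phi_{j,\xi}.
$$
At any point, at most one term of each sum is nonzero.

The encoder is $\Phi:=\Phi_S$. Its domain is the set of $x$ such that $\sum_i\omega_i^2(x)>0$ and, for all $j$ with $x\in\mathcal U_j$, the numbers $\mu_\xi(G_j)$ are positive and the matrices that we invert, project onto or orthonormalize have full rank. This set is open and determined by the data, and $\Phi$ is smooth on it.

**Lemma 3.7.** *All steps are well defined near $\mathcal M$. At every $x\in\mathcal M$, for every unit $v\in T_x$ and $0\le s\le S$:*

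1. *$A_s=\Gamma_s\,D\pi$ for a matrix $\Gamma_s=O(1)$;*
2. *$DA_s=O(\lambda_s)$ and $D\Phi_s=A_s+O(\theta^2)$;*
3. *$\langle A_sv-A_{s-1}v,\,A_{s-1}v\rangle=O(\theta^2)$, if $s\ge1$;*
4. *$\|A_sv\|\ge t\kappa-C\theta$.*

*Proof.* We argue by induction. The constants grow at each step, but the number of steps is bounded. For $s=0$, the claims follow from (3.3) and $\|DF(x)v\|\ge\kappa$. Assume them up to $s-1$, and let $x\in\mathcal M\cap\mathcal U_j$.

*The frame is well defined.* For a unit vector $w\in\mathbb R^k$, the vector $B_jw$ is within $Ch$ of a unit vector of $T_x$. By claims 1 and 4, the singular values of $A_rB_j$ lie in $[c,C]$ for $r<s$. By claims 3 and 4, $\langle A_rB_jw,A_{r-1}B_jw\rangle\ge c$ for $1\le r<s$. Hence $\|\Pi_{r-1,j}\,y\|\ge c\|y\|$ on the range of $\Pi_{r,j}$. Lemma 2.3(b) then gives $\|(I-\Pi_{r,j})y\|\ge c\|y\|$ on the kernel of $\Pi_{r-1,j}$. Moreover, $\Pi_{0,j}b_j=O(h)$ by (3.4). So the singular values of (3.6) lie in $[c,1]$.

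It follows that $N_{s,j}$ is smooth near $x$, and that its columns are orthogonal to the range of $A_{s-1}B_j$. Also,
$$\|DN_{s,j}\|\le C\sum_{r<s}\big(\|DA_r\|+\|DB_j\|\big)\le C\lambda_{s-1}.$$

*Claims 1 and 2.* Claim 1 holds because $D\phi_{j,\xi}=\xi^\top E_j^\top D\pi$. The product rule gives $DA_s=O(\lambda_s)$. When $\Phi_s-\Phi_{s-1}$ is differentiated, the term coming from the sine and cosine is exactly $A_s-A_{s-1}$. The other term has norm at most
$$\|D(a_{j,\xi}N_{s,j})\|/\lambda_s\le C\lambda_{s-1}/\lambda_s=C\theta^2.$$

*Claims 3 and 4.* The vector $A_sv-A_{s-1}v$ is either zero or a bounded vector in the range of some $N_{s,j}$. In the second case it is orthogonal to $A_{s-1}B_jv_j$, which equals $A_{s-1}v+O(\theta^2)$ by claim 1 and Lemma 3.3. This proves claim 3. It follows that
$$
\|A_sv\|^2=\|A_{s-1}v\|^2+\sum_ja_{j,\xi}^2\,(D\phi_{j,\xi}\,v)^2+O(\theta^2), \tag{3.7}
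$$
which implies claim 4. ∎

*Proof of Theorem 3.1.* Summing (3.7) over $s$ and using (3.5), we get $\|A_Sv\|^2=1+O(\theta^2)$. By claim 2, $\|D\Phi(x)v\|=1+O(\theta^2)$ for every $x\in\mathcal M$ and unit $v\in T_x$. Integrating along curves gives the distortion bound.

We turn to the lower Lipschitz bound. Let $r_s:=1/(\theta\lambda_s)$ for $1\le s\le S$, and $r_{S+1}:=0$. On $\mathcal M$ we have $\|\Phi-\Phi_s\|\le C\theta\,r_{s+1}$ for $0\le s\le S$. Given $x\ne y$ in $\mathcal M$, let $s\ge0$ be the smallest index with $\|x-y\|\ge r_{s+1}$. It suffices to prove that
$$
\|\Phi_s(x)-\Phi_s(y)\|\ge(t\kappa-C\theta)\|x-y\|, \tag{3.8}
$$
since the same bound then holds for $\Phi$, with a larger $C$.

Suppose $s=0$. By (3.3), the map $F\circ\pi-F$ is $O(\theta h)$ on $\mathcal M$, and its derivative in tangent directions is $O(\theta)$. The first bound handles pairs at distance at least $h$, and the second, integrated in a chart, handles closer pairs. So this map is $C\theta$-Lipschitz on $\mathcal M$, and (3.8) follows.

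Suppose $s\ge1$, so that $\|x-y\|<r_s\le\theta h$. Write $y=x+u+f_x(u)$, and let $\gamma(r):=x+ru+f_x(ru)$ for $r\in[0,1]$. Then $\gamma'=u+O(\theta\|u\|)$ and $\|u\|\ge(1-C\theta)\|x-y\|$. Since $\lambda_{s-1}r_s=\theta$, claim 2 gives $A_{s-1}(\gamma(r))=A_{s-1}(x)+O(\theta)$. With $e:=A_{s-1}(x)u$, claims 2 and 3 give
$$
\langle D\Phi_s(\gamma)\gamma',e\rangle=\langle A_s(\gamma)\gamma',A_{s-1}(\gamma)\gamma'\rangle+O(\theta\|u\|^2)=\|e\|^2+O(\theta\|u\|^2).
$$
Integrate over $r$ and divide by $\|e\|$, which is at least $(t\kappa-C\theta)\|u\|$ by claim 4. This yields (3.8). ∎

*Proof of Theorem 1.1.* A union bound over a net shows that the $Y_i$ fail to form an $\varepsilon$-covering of $\mathcal M$ with probability at most $C\varepsilon^{-k}\exp(-cn\varepsilon^k)$. This is at most $1/n$ for $\varepsilon=(C\log n/n)^{1/k}$ with $C$ large enough. Outside that event, (3.1) holds with $h:=\max\{2\varepsilon/\eta,\sigma^{1/\beta}\}$, because $\sigma\le h^2\le\eta h/2$. Since $\theta^2\le C\delta_n$, Theorem 3.1 gives the two bounds.

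Finding the centers and coloring them costs $O(n^2d)$, and each of the at most $n$ local fits costs $O(nd)$. To evaluate $\Phi(x)$, we find the boundedly many $j$ with $x\in\mathcal U_j$, at cost $O(nd)$. The matrices $Q_j$ and $D\pi$ are explicit sums of boundedly many rank-one matrices, and the recursion never differentiates $\Phi_s$ for $s\ge1$. The remaining cost is therefore $O(d)$. ∎

*Remark 3.8.* Section 3.3 uses only that $F$ is admissible, that $\kappa(F)>0$, and that $m\ge k+2$. It can thus correct any smooth embedding of $\mathcal M$ in codimension at least two, without adding coordinates. The constants then depend on $\kappa(F)$ as well.

## 4 Information bounds

As in [3], we hide bumps between the sample points. Comparing two surfaces with different metrics is not enough here, because one encoder may be nearly isometric on both. We use instead a continuum of surfaces through each point, together with the fact that $D\Phi$ has a kernel. In this section, constants depend only on $(k,\beta)$.

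### 4.1 Arbitrary methods

**Lemma 4.1.** *Let $J$ be an $m\times d$ matrix with $m<d$, let $0<\tau\le1$, and let $v=e_1+\tau\zeta$ with $\zeta$ uniform in the unit ball of $\mathbb R^d$. With probability at least $2^{-d}/3$,*
$$\big|\,\|Jv\|/\|v\|-1\,\big|\ge\tau^2/96 .$$

*Proof.* Let $q(\zeta):=\|Jv\|^2-\|v\|^2$, and take $z\in\ker J$ of norm $1/2$. Then
$$q(\zeta+z)+q(\zeta-z)-2q(\zeta)=-\tau^2/2 .$$
So $|q|\ge\tau^2/8$ at one of these three points, all of which are in the unit ball when $\|\zeta\|\le1/2$. Thus three translates of the set $\{\|\zeta\|\le1:|q(\zeta)|\ge\tau^2/8\}$ cover $B(0,1/2)$, and that set has probability at least $2^{-d}/3$. We conclude using $\|v\|\le2$ and the inequality $|r^2-1|\le3|r-1|$ for $0\le r\le2$. ∎

*Proof of Theorem 1.2.* Our surfaces lie in a fixed subspace of dimension $m+1$. By restricting encoders to it, we may assume $d=m+1$. For $z\in\mathbb R^d$, let $z^\perp$ be its component orthogonal to $\mathbb R^k\times\{0\}$.

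*A random surface.* Fix a smooth closed connected hypersurface $\mathcal M_0$ of $\mathbb R^{k+1}$ that coincides with $\mathbb R^k\times\{0\}$ in $B(0,3)$. In $\mathcal M_0\cap B(0,1)$, place at least $ch^{-k}$ disjoint $k$-dimensional balls of radius $h$, which we call cells, with centers $o_j$. Let $w:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on $B(0,1/2)$, and supported in the open unit ball. Put $\tau:=c_0h^{\beta-1}$ for a small constant $c_0\le1/4$.

Draw $\alpha_j,\zeta_j$ independently and uniformly in the unit ball of $\mathbb R^d$. For $u$ in the $j$th cell, set
$$
g(u):=w\Big(\frac{u-o_j}h\Big)\left[\tau h\,\alpha_j^\perp+\frac{\langle u-o_j-\tau h\alpha_j,\,e_1\rangle}{1+\tau\langle\zeta_j,e_1\rangle}\,\tau\zeta_j^\perp\right],
$$
and set $g:=0$ elsewhere on $\mathcal M_0$. Let $\mathcal M:=\{u+g(u):u\in\mathcal M_0\}$. By construction, $\mathcal M$ contains a short line segment through $y_j:=o_j+\tau h\alpha_j$ with direction $v_j:=e_1+\tau\zeta_j$.

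We have $\|g\|\le3\tau h\le h^\beta$ and $\|D^rg\|\le Cc_0h^{\beta-r}$ for $1\le r\le\ell+1$. So the $C^\beta$ norm of $g$ is at most $Cc_0$. Writing the graph of $g$ over its tangent planes, as in Lemma 2.2, shows that $\mathcal M$ satisfies Assumption 2.1 with fixed constants $\rho_0$, $L_0$ and $V_0:=2\operatorname{vol}(\mathcal M_0)$. Let $U_i$ be iid uniform on $\mathcal M_0$ and $Y_i:=U_i+g(U_i)$. The Jacobian of $u\mapsto u+g(u)$ is at most $2$, so given $\mathcal M$, the $Y_i$ are iid with density at least $1/V_0$.

*Hidden cells.* Let $h_n\asymp(\log n/n)^{1/k}$ be the radius for which a cell has probability $p=\log n/(2n)$. Take $h:=\max\{h_n,\sigma^{1/\beta}\}$, so that $\tau^2\ge c\,\delta_n$.

If $h=\sigma^{1/\beta}$, let the observations be $x_i:=U_i$. This is allowed since $\|g\|\le\sigma$. In this case, call every cell hidden.

Otherwise let $x_i:=Y_i$, and call a cell hidden if it contains no $U_i$. The expected number of hidden cells is at least $ch^{-k}(1-p)^n\ge c\sqrt n/\log n$. Their number has variance at most its mean, because $(1-2p)^n\le(1-p)^{2n}$.

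In both cases, the number of hidden cells tends to infinity in probability as $n\to\infty$ and $\sigma\to0$.

*Conclusion.* Condition on the $U_i$, on the parameters of the cells that are not hidden, and on the internal randomness of the method. This fixes the encoder $\Phi$ and its domain $\Omega$. The parameters of the hidden cells remain independent and uniform.

By Rademacher's theorem, Fubini's theorem and Lebesgue's differentiation theorem on lines, for almost every $(y,v)\in\Omega\times\mathbb R^d$,
$$
\lim_{s\downarrow0}\frac{\operatorname{len}\big(\Phi|_{[y,\,y+sv]}\big)}{s\|v\|}=\frac{\|D\Phi(y)v\|}{\|v\|}. \tag{4.1}
$$
Call cell $j$ bad if $y_j\notin\Omega$, or if the limit in (4.1) exists at $(y_j,v_j)$ and differs from $1$ by at least $\tau^2/96$. One bad cell forces $\operatorname{dis}(\Phi,\mathcal M)\ge\tau^2/96$.

For a hidden cell, $y_j$ and $v_j$ are independent and have densities on $\mathbb R^d$. Lemma 4.1 with $J=D\Phi(y_j)$ shows that the cell is bad with probability at least $2^{-m-1}/3$, independently of the other hidden cells. So some cell is bad with probability at least $0.99$, once $n$ is large and $\sigma$ is small. This holds on average over $\mathcal M$, and hence for at least one $\mathcal M$. ∎

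### 4.2 Methods that embed a reconstructed surface

Call a method *surface-valued* if the range of its encoder always lies in a connected $k$-dimensional topological submanifold $\mathcal N\subset\mathbb R^m$ without boundary, which may depend on the data. This covers any method that projects onto a connected closed reconstruction of $\mathcal M$ and then embeds that reconstruction.

**Proposition 4.1.** *Let $\sigma=0$ and $d>k$, let $m$ be arbitrary, and let $1/\rho$, $L$, $V$ and $n$ be large enough. For any surface-valued method there is an instance on which, with probability at least $0.49$, either $\Phi$ is not injective on $\mathcal M$ or $\operatorname{dis}(\Phi,\mathcal M)\ge c(\log n/n)^{\beta/k}$.*

*Proof.* Let $\mathcal M_0$ be the unit sphere of $\mathbb R^{k+1}$. The cells are now at least $ch^{-k}$ disjoint caps of probability $\log n/(2n)$ and radius $h\asymp(\log n/n)^{1/k}$. On each cap, a fair coin decides whether $g$ is zero or a rescaled smooth nonnegative bump, equal to $c_0h^\beta$ on the concentric cap of half the radius. Set $g:=0$ elsewhere. Let $\mathcal M:=\{(1+g(u))u:u\in\mathcal M_0\}$ and $x_i:=(1+g(U_i))U_i$. As before, this is an instance of the model, and some cap is empty with probability tending to $1$.

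Condition on everything except the coin of the first empty cap. This fixes $\Phi$ and $\mathcal N$. It leaves two equally likely surfaces $\mathcal M,\mathcal M'$, which differ only in the pieces $\mathcal C,\mathcal C'$ over that cap, where $\mathcal C'$ carries the bump. The volume element of a radial graph is at least $(1+g)^k$, so
$$\operatorname{vol}(\mathcal C')\ge(1+ch^\beta)\operatorname{vol}(\mathcal C).$$

Suppose that $\Phi$ is injective with distortion at most $\delta<1$ on both surfaces. By invariance of domain, $\Phi(\mathcal M)$ and $\Phi(\mathcal M')$ are open in $\mathcal N$. They are also compact, so both equal $\mathcal N$. Therefore
$$\Phi(\mathcal C)=\mathcal N\setminus\Phi(\mathcal M\setminus\mathcal C)=\Phi(\mathcal C').$$
By (4.1), applied in charts, the differential of $\Phi$ along either surface has singular values in $[1-\delta,1+\delta]$ almost everywhere. The area formula gives $(1-\delta)^k\operatorname{vol}(\mathcal C')\le(1+\delta)^k\operatorname{vol}(\mathcal C)$, and hence $\delta\ge ch^\beta$. So the stated alternative holds for at least one of the two surfaces, and we conclude by averaging. ∎

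## 5 Discussion

We have determined the minimax distortion, but the encoder that attains it is not meant for practical use. Its largest frequency is $h^{-1}\theta^{-2S}$, which is polynomial in $n$ with an exponent that grows exponentially in $k$. As in [17], the guarantee concerns the surface $\Phi(\mathcal M)$, whose spirals are finer than the spacing of the embedded sample. Also, when $m=2k$, the list of seeds comes from a compactness argument and we have no explicit bound on its size. The case $m=2k+1$ is effective.

The main remaining question is how many coordinates are needed to attain the rate $\delta_n$ with an image of bounded curvature. We have also left aside adaptation to an unknown $\beta$, and surfaces with boundary.
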